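# A short convergence proof for sparse-aggregation stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sparse-aggregation SGD (*SASGD*), $p$ learners each take $T$ local steps with learning rate $\gamma$, and their accumulated gradients are then applied with a global learning rate $\gamma_p$. Cong, Bhardwaj and Feng state a convergence bound for non-convex objectives and outline its proof. Complete analyses of such methods usually estimate the drift of the learners, the accumulated noise and the size of the global step separately.**

**We give a proof in which one scalar recursion for one learner replaces these estimates. For $\gamma\le\gamma_p$ it yields the published theorem with exactly its constants and its learning-rate constraint. For $\gamma>\gamma_p$ we show that the published statement is false in general, and the same proof yields the statement with $\gamma_p\gamma$ corrected to $\gamma^2$.**

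## I. Introduction

Distributed training can save communication by letting learners take several stochastic gradient descent (SGD) steps between aggregations. The method is known as local SGD or federated averaging. *SASGD* [2] is the version with separate local and global learning rates.

For smooth non-convex objectives, SGD converges at the rate $O(1/\sqrt S)$ after $S$ samples [4]. Lian *et al.* [7] establish this rate for asynchronous SGD, and Cong *et al.* [2] adapt their argument to *SASGD* in outline. Later analyses cover model averaging (e.g., see [14], [8], [13]) and two learning rates (e.g., see [6], [12], [3]). Tyurin and Sivtsov [9] treat local and asynchronous methods in a common framework.

Local steps create two difficulties. The accumulated gradient is biased, because it is computed away from the last global iterate. Its variance can also exceed the sum of the sampling variances, because early noise affects later gradients. The usual proofs handle these effects one at a time.

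We handle them together. The squared bias and the variance of a local gradient add up to its mean squared distance from the gradient at the global iterate, and the Lipschitz condition bounds that distance. A potential containing both quantities therefore satisfies a linear recursion, and the theorem follows by summing a geometric series. The only outside facts needed are the quadratic upper bound for smooth functions and the inequalities of Cauchy–Schwarz and Young.

Section II recalls the main theorem of [2] and shows where it needs correction. Section III gives the proof. Section IV compares it with earlier proofs, and Section V concludes.

## II. The published guarantee for *SASGD*

### A. Algorithm and assumptions

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, and let $G(x,z)$ be the stochastic gradient for one sample $z$. All samples are independent and identically distributed. The assumptions are those of [2].

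- Unbiased gradient: $\mathbb E\,G(x,z)=\nabla f(x)$.
- Bounded variance: $\mathbb E\|G(x,z)-\nabla f(x)\|^2\le\sigma^2$.
- Lipschitzian gradient: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$, with $L>0$.

| Symbol | Meaning |
|---|---|
| $p$, $M$ | Number of learners, minibatch size |
| $T$, $K$ | Local steps per interval, number of global updates |
| $S=MTKp$ | Number of samples |
| $\gamma,\gamma_p>0$ | Local and global learning rates |
| $\bar\gamma$ | $\max\{\gamma,\gamma_p\}$ |
| $D_f$ | Any upper bound on $f(x_1)-\mathbb E f(x_{K+1})$ |
| $\operatorname{Var}X$ | $\mathbb E\Vert X-\mathbb EX\Vert^2$ |

TABLE I: Notation

In [2], $D_f=f(x_1)-f(x^*)$, where $f(x^*)$ serves as a lower bound on the final objective value. For $f$ bounded below one can always take $D_f=f(x_1)-\inf f$.

In interval $k$, each learner starts from $x_k$ and accumulates gradients using fresh samples:

$$w_0=0,\qquad w_{t+1}=w_t+\sum_{j=1}^M G(x_k-\gamma w_t,\,z_{t,j})\qquad(0\le t<T).$$

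Its local parameter vector is $x_k-\gamma w_t$. The global update is $x_{k+1}=x_k-\gamma_p g_s$, where $g_s$ is the sum of the learners' vectors $w_T$. Given $x_k$, these $p$ vectors are independent and identically distributed.

Thus $\sigma^2$ refers to one sample, as in Table III of [2]. Gradients are summed over a minibatch, as in the proof outline there, where $g_s$ is comparable to $MTp\nabla f(x_k)$.

Theorem 2 of [2] asserts that

$$\gamma_pLMTp+2L^2M^2T^2\gamma_p\gamma\le1\tag{1}$$

implies

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{2D_f}{S\gamma_p}+2L^2\sigma^2\gamma_p\gamma MT+L\sigma^2\gamma_p.\tag{2}$$

### B. Impact of a large local learning rate

When $\gamma>\gamma_p$, the product $\gamma_p\gamma$ can be too small in both (1) and (2). The two examples below take $D_f=f(x_1)-\inf f$. They are not used in the convergence proof.

**Example 1 (the constraint must change).** Let $f(x)=x^2/2$, $\sigma=0$, $L=M=p=1$, $T=2$, $\gamma=1$, $\gamma_p=1/10$ and $x_1=1$. Then (1) holds with equality. The first local step lands at $0$, so $w_2=x_k$ and $x_{k+1}=0.9\,x_k$. Inequality (2) now reads $(1-0.81^K)/0.19\le5$, which is false for $K\ge15$.

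**Example 2 (the bound must change).** This example uses the bias that noise creates at a jump in curvature, a mechanism from [11], [5]. Let $L=M=\sigma=1$, $T=2$, $x_1=0$ and $0<\gamma\le1/4$. Take $\gamma_p=\gamma/p$, which is model averaging. Then (1) holds, even with $\gamma^2$ in place of $\gamma_p\gamma$. Define

$$f'(y)=\min\{|y|,\,y+2\}-\gamma/2,\qquad G(y,z)=f'(y)+z,$$

with $z$ uniform on $\{-1,1\}$. The function $f$ is bounded below and $f'$ is $1$-Lipschitz.

For a learner starting at $x$,

$$w_2=f'(x)+z_0+f'\big(x-\gamma f'(x)-\gamma z_0\big)+z_1 .$$

At $x=0$ its mean is $-\gamma+\gamma\,\mathbb E|z_0-\gamma/2|=0$. The expression is $(2+\gamma)$-Lipschitz in $x$ and $(1+\gamma)$-Lipschitz in $z_0$. Hence $|\mathbb Ew_2|\le3|x|$ and $\operatorname{Var}w_2\le3$, which gives

$$\mathbb Ex_{k+1}^2\le(1+3\gamma)^2\,\mathbb Ex_k^2+3\gamma^2/p .$$

Fix $K$ and let $p\to\infty$. Each $x_k$ tends to $0$ in mean square, so the left side of (2) tends to $f'(0)^2=\gamma^2/4$. The right side tends to $D_f/(K\gamma)$. Thus (2) fails when $K>4D_f/\gamma^3$ and $p$ is large. A noise term of order $\gamma^2$ is unavoidable here.

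## III. Analysis of sparse-aggregation SGD

### A. Convergence

**Theorem 1.** *If*

$$\gamma_pLMTp+2L^2M^2T^2\bar\gamma\gamma\le1,\tag{3}$$

*then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le\frac{2D_f}{S\gamma_p}+2L^2\sigma^2\bar\gamma\gamma MT+L\sigma^2\gamma_p.\tag{4}$$

For $\gamma\le\gamma_p$, (3) and (4) are identical to (1) and (2). This includes $\gamma=\gamma_p$, the case used in Corollary 3 and Theorem 4 of [2]. For $\gamma>\gamma_p$, the middle term of (4) is $2L^2\sigma^2\gamma^2MT$. This is also the term obtained by rearranging the last display of the proof outline in [2].

*Proof.* Regard the average over a minibatch as a single sample. This replaces $(\gamma,\gamma_p,\sigma^2,S,M)$ by $(M\gamma,M\gamma_p,\sigma^2/M,S/M,1)$ and leaves the iterates, (3) and (4) unchanged. So assume $M=1$. All expectations below are finite, since $\nabla f$ grows at most linearly.

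Condition on $x_k$ and follow one learner. Put

$$\lambda=L\gamma,\qquad h=\nabla f(x_k),\qquad u_t=\nabla f(x_k-\gamma w_t),$$

$$A=\sum_{t<T}\|\mathbb Eu_t\|^2,\qquad B_t=\sum_{j<t}\|\mathbb Eu_j-h\|^2 .$$

Unbiasedness gives $\mathbb Ew_t=\sum_{j<t}\mathbb Eu_j$. Hence $\|\mathbb Ew_t\|^2\le tA$ for $t\le T$ by Cauchy–Schwarz. Expanding the squares in $B_T$ gives $-2\langle h,\mathbb Ew_T\rangle=B_T-A-T\|h\|^2$.

*The global step.* Smoothness gives

$$f(x_{k+1})\le f(x_k)-\gamma_p\langle h,g_s\rangle+\tfrac12L\gamma_p^2\|g_s\|^2.$$

The vector $g_s$ has mean $p\,\mathbb Ew_T$ and variance $p\operatorname{Var}w_T$. Therefore

$$\frac{2\,(\mathbb Ef(x_{k+1})-f(x_k))}{p\gamma_p}\le-T\|h\|^2-(1-\gamma_pLTp)A+\big[B_T+L\gamma_p\operatorname{Var}w_T\big].\tag{5}$$

*The local steps.* To bound the bracket, define

$$\Phi_t=tA+\max\{\operatorname{Var}w_t,\ t\sigma^2\}+B_t/\lambda .$$

Then $\Phi_0=0$ and $\mathbb E\|w_t\|^2=\|\mathbb Ew_t\|^2+\operatorname{Var}w_t\le\Phi_t$. The Lipschitz condition bounds variance and squared bias together:

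$$\operatorname{Var}u_t+\|\mathbb Eu_t-h\|^2=\mathbb E\|u_t-h\|^2\le\lambda^2\,\mathbb E\|w_t\|^2\le\lambda^2\Phi_t.\tag{6}$$

Given $w_t$, the vector $w_{t+1}$ has mean $w_t+u_t$ and variance at most $\sigma^2$. By Young's inequality,

$$\operatorname{Var}w_{t+1}\le\sigma^2+\operatorname{Var}(w_t+u_t)\le\sigma^2+(1+\lambda)\operatorname{Var}w_t+(1+1/\lambda)\operatorname{Var}u_t .$$

So each entry of the maximum in $\Phi_t$ grows by at most $\sigma^2+\lambda\Phi_t+(1+1/\lambda)\operatorname{Var}u_t$ in one step. Adding the increments of $tA$ and $B_t/\lambda$ and using (6), we obtain

$$\Phi_{t+1}\le\Phi_t+A+\sigma^2+\lambda\Phi_t+(1+1/\lambda)\lambda^2\Phi_t=(1+\lambda)^2\Phi_t+A+\sigma^2.\tag{7}$$

By (3), $2\lambda T\le\sqrt2<3/2$. For $0\le s\le3/2$ we have $e^s-1-s\le\frac{s^2}{2}\sum_{n\ge0}(s/3)^n\le s^2$. Summing the geometric series from (7) gives

$$\Phi_T\le\frac{e^{2\lambda T}-1}{2\lambda}\,(A+\sigma^2)\le(T+2\lambda T^2)(A+\sigma^2).$$

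Subtracting $T(A+\sigma^2)$ from both sides leaves

$$\max\{\operatorname{Var}w_T-T\sigma^2,\ 0\}+B_T/\lambda\le2\lambda T^2(A+\sigma^2).$$

Multiply by $L\bar\gamma$, which is at least both $L\gamma_p$ and $\lambda$. This yields

$$B_T+L\gamma_p\operatorname{Var}w_T\le L\gamma_pT\sigma^2+2L^2\bar\gamma\gamma T^2(A+\sigma^2).\tag{8}$$

*Summation.* Substitute (8) into (5). The coefficient of $A$ becomes $-(1-\gamma_pLTp-2L^2T^2\bar\gamma\gamma)$, which is nonpositive by (3). Dropping this term and dividing by $T$, we get

$$\|\nabla f(x_k)\|^2\le\frac{2\,\big(f(x_k)-\mathbb E[f(x_{k+1})\mid x_k]\big)}{Tp\gamma_p}+2L^2\sigma^2\bar\gamma\gamma T+L\sigma^2\gamma_p .$$

Take expectations and average over $k=1,\dots,K$. The objective values telescope, and (4) follows. □

### B. Sample complexity

Theorem 1 gives the bound in Corollary 3 of [2]. The learning rate and the threshold on $K$ below differ from those printed there.

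**Corollary 2.** *Let $\sigma>0$ and $0<D_f=f(x_1)-\inf f<\infty$. If*

$$\gamma=\gamma_p=\sqrt{\frac{D_f}{SL\sigma^2}}\qquad\text{and}\qquad K\ge\frac{MLD_f}{\sigma^2}\cdot\frac{T(p+1)^2}{p},$$

*then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x_k)\|^2\le4\sqrt{\frac{D_fL\sigma^2}{S}} .$$

*Proof.* Let $a=LMT\gamma$. The condition on $K$ says that $a\le1/(p+1)$. Hence $pa+2a^2\le1$, which is (3). The right side of (4) equals $(3+2a)\sqrt{D_fL\sigma^2/S}$, and $2a\le1$. □

## IV. Comparison with earlier proofs

### A. Steps removed

The closest complete analyses are those for two learning rates by Karimireddy *et al.* [6] and Fradin *et al.* [3]. After the smoothness inequality, that approach needs three estimates:

1. A martingale estimate for the noise accumulated along a local trajectory.
2. A bound on $\mathbb E\|g_s\|^2$ that separates this noise from the exact gradients.
3. A drift lemma bounding the distance from the local iterates to $x_k$.

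A separate drift lemma remains in use in recent work (e.g., see [1]). In Section III, recursion (7) does the work of all three estimates. Noise is only examined one step at a time, and the number of learners enters only through the mean and variance of an independent sum.

The recursion also preserves the constants. Accumulated noise is not orthogonal to the sum of the exact gradients. For instance, take $M=1$, $T=2$, $x_k=0$ and noise $\pm\sigma$, with $f'(y)=-y$ on the region visited. Then

$$\mathbb Ew_2^2=\mathbb E(u_0+u_1)^2+2\sigma^2+2\gamma\sigma^2 .$$

In [6] and [3], such cross terms are removed with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Applied here, that step would double both the term $L\sigma^2\gamma_p$ in (2) and the term $\gamma_pLMTp$ in (1). In our proof the cross term is part of $\operatorname{Var}w_t$ and needs no separate treatment.

Other compact analyses prove different statements. The bound of Zhou and Cong [14] concerns model averaging and has an extra factor of order $T$ in the leading noise term. Yu *et al.* [13] assume bounded second moments of the stochastic gradients. Tyurin and Sivtsov [9] use one learning rate and average the gradient norm over intermediate points as well as the $x_k$. We know of no earlier complete proof with the constants of (1) and (2).

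### B. Ideas retained

The frame of the proof is standard: apply smoothness, expand the inner product into squares, and telescope [4], [7], [2]. Young's inequality followed by a geometric sum is the usual way to prove a drift lemma [6]. Wang *et al.* [10] split the accumulated gradient into its mean and variance for strongly convex objectives, bounding bias and variance separately. What we add is the use of (6) to control both in the single potential $\Phi_t$.

## V. Conclusion

The convergence guarantee for *SASGD* follows from the smoothness inequality and the recursion $\Phi_{t+1}\le(1+\lambda)^2\Phi_t+A+\sigma^2$. The published theorem holds unchanged when $\gamma\le\gamma_p$. It can fail when $\gamma=10\gamma_p$, and it can fail for model averaging. Replacing $\gamma_p\gamma$ by $\gamma\max\{\gamma,\gamma_p\}$ in the constraint and in the bound makes it valid for every ratio of the two learning rates.
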